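\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\br}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{The Exact Range of Stochastic Dominance for Convex Portfolio Transfer in the Gaussian Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor who borrows portfolios from other markets would like every quantile of the Sharpe ratio to improve, however misleading those markets are. We determine how much of this guarantee is compatible with efficient transfer. The setting is the Gaussian large-sample model of the maximum Sharpe ratio portfolio, with many assets, a well-conditioned loss matrix, and sources independent of the target. Given subexponentially many transfer rules defined by convex penalties, we construct a randomized rule that matches the best of them to first order, within a prescribed subexponential distance of their sources. For independent normal returns and arbitrary sources, it is less likely than the non-transfer portfolio to exceed any Sharpe ratio shortfall up to $c$ times the mean non-transfer shortfall, for any fixed $c<3.5128\ldots$. No larger constant works for all convex penalties. No constant above $1$ works if the penalties may be slightly nonconvex. We also give the constant for general spectra of the loss matrix. When the ratio of its second eigenvalue to its first stays below the sharp threshold $0.7153\ldots$, the dominance holds at every level.
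\end{abstract}

\noindent Wang, Zhang, and Zhang (2025) improve an estimated maximum Sharpe ratio portfolio by averaging it with portfolios estimated in other markets, with weights chosen by forward validation. Under their assumptions, the resulting Sharpe ratio is asymptotically maximal and no more variable than that of the non-transfer portfolio. The aim behind these results is to gain from good sources without being exposed to bad ones. The results do not settle whether this can be done. The non-transfer portfolio is also asymptotically maximal, and the authors' simulations show their strategy falling behind it when all sources are sufficiently misleading.

An investor has one sample and lives with the portfolio computed from it. A guarantee against negative transfer should therefore cover the distribution of the Sharpe ratio: for each level and each configuration of the sources, transfer should make a fall below that level less likely. We ask over what range of levels this can be promised without giving up the gains of the best transfer methods.

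Recent guarantees for safe transfer, such as those of Wang and Lin (2026) and Jing et al.\ (2026), concern expected loss, as do the classical ones of James and Stein (1961) and George (1986). Much less is known about the distribution of the loss, a criterion studied by Hwang (1985) and Manski and Tetenov (2023). Brown and Hwang (1989) proved that a normal mean estimator with spherical errors cannot be stochastically dominated in any dimension. They also showed that a nonspherical one can be, if the dimension is large enough. Hwang and Casella (1982) obtained an improvement at a given loss level for positive-part James--Stein estimators with a restricted shrinkage constant. These results do not say which levels can be protected while matching a given transfer method.

We answer this question for the class of convex-penalized rules, in the Gaussian limit of the portfolio problem with many assets and a well-conditioned loss matrix. The class contains fixed-weight averages of source portfolios, the local form of the ridge rule of Cao et al.\ (2023), and sparse corrections in the style of Li, Cai, and Li (2022). The answer is governed by the positive root of one equation:
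\begin{equation}\label{const}
\kappa_*=2\log(1+\kappa_*),\qquad \kappa_*=2.5128\ldots,\qquad q_*=\frac{\kappa_*}{1+\kappa_*}=0.7153\ldots.
\end{equation}
There are three results. (i) One randomized rule matches the best member in hindsight of a finite convex family, within a prescribed radius of the sources. For every parameter value, it beats the non-transfer portfolio at all shortfall levels up to an explicit horizon. (ii) This horizon cannot be extended for the class as a whole. (iii) For spherical loss, an arbitrarily small departure from convexity removes the guarantee at every fixed multiple of the mean shortfall greater than one.

Several tools have precedents. Selection among Lipschitz rules by the unbiased risk estimate of Stein (1981) was analyzed by Bellec and Zhang (2021). Our exponential inequality rests on a finite-dimensional form of the Gaussian change of variables of Ramer (1974). One auxiliary construction improves under many loss weights at once, a problem that goes back to Brown (1975). The idea that independent noise with a heavier tail can create stochastic dominance appears in Pomatto, Strack, and Tamuz (2020).

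Section 1 sets up the model and the strategy. Section 2 states the theorems, Section 3 applies them to portfolios, and Section 4 concludes. The proofs are in the Appendix.

\section{Model framework}

The target market has $d=p+1$ assets whose excess returns have mean $\mu$ and covariance $\Sigma$. A portfolio $\phi$ in the simplex $\Phi$ has Sharpe ratio $SR(\phi)=\mu^\top\phi/\sqrt{\phi^\top\Sigma\phi}$. Let $\phi_o$ be the maximizer. Let $\widehat\phi_0$ be its sample version from $N$ observations, which is the non-transfer portfolio, and let $\widehat\phi_1,\dots,\widehat\phi_M$ be the source portfolios.

Suppose that $\phi_o$ is interior and $SR(\phi_o)>0$. On the hyperplane $\{x:\mathbf 1^\top x=0\}$,
\[
SR(\phi_o)-SR(\phi_o+x)=x^\top Hx+o(|x|^2)
\]
with $H$ positive definite. In regular models $\sqrt N(\widehat\phi_0-\phi_o)$ is asymptotically $\mathrm N(0,V)$. Choose a linear map $A$ from the hyperplane to $\R^p$ such that
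\[
AVA^\top=I,\qquad H=c_0A^\top QA,\qquad Q=\operatorname{diag}(q_i),\qquad 1=q_1\ge\dots\ge q_p>0.
\]
Give a portfolio $\phi$ the coordinates $\sqrt N A(\phi-\mathbf 1/d)$, and write $X$ and $\theta$ for those of $\widehat\phi_0$ and $\phi_o$. The large-sample problem is then
\begin{equation}\label{model}
X=\theta+Z,\qquad Z\sim \mathrm N(0,I_p),\qquad L(\delta-\theta)=\sum_{i=1}^p q_i(\delta_i-\theta_i)^2 .
\end{equation}
The loss is the Sharpe ratio shortfall in units of $c_0/N$. Sources independent of the target are fixed points of $\R^p$ after conditioning, and nothing relates them to $\theta$. The theorems concern model \eqref{model}. Proposition \ref{prop} carries the safety guarantee back to portfolios.

A rule $\delta$ is a possibly randomized function of $X$. It is \emph{safe up to $T$} if
\[
\Prob_\theta\{L(\delta-\theta)\le t\}\ge \Prob\{L(Z)\le t\}\qquad\text{for all }\theta\in\R^p\text{ and all }t\le T.
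\]
For $T=\infty$ this is first-order stochastic dominance over the non-transfer portfolio.

A \emph{convex rule} has the form
\begin{equation}\label{prox}
\delta_j(x)=\arg\min_u\left\{\tfrac12(x-u)^\top W_j(x-u)+f_j(u)\right\},
\end{equation}
where $W_j$ is a positive diagonal matrix and $f_j$ is any closed proper convex function. The choice $W_j=Q$ penalizes the sample Sharpe ratio, and $W_j=I$ penalizes the likelihood. The penalty may depend on the sources in any way. Each rule comes with an \emph{anchor} $s_j\in\R^p$, typically the source or combination of sources toward which it shrinks.

\subsection{A motivating example}

Let the returns be $r_t=C(Se_0+\epsilon_t)$, where $C$ is invertible, $S>0$, and $e_0$ is the first coordinate vector. Assume that the optimum is interior. Let the coordinates $\epsilon_{0t},\dots,\epsilon_{pt}$ be independent Gaussian AR(1) series with unit variances and coefficients $\rho_0=0,\rho_1,\dots,\rho_p$.

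In the coordinates $x_i=(C^\top\phi)_i/(C^\top\phi)_0$, the Sharpe ratio is $S(1+|x|^2)^{-1/2}$. To first order, the non-transfer portfolio has $x_i=N^{-1}\sum_t(\epsilon_{it}/S-\epsilon_{0t}\epsilon_{it})$. These averages are asymptotically independent, and
\[
q_i\ \propto\ \frac{1+\rho_i}{1-\rho_i}+S^2 .
\]
Thus serially independent normal returns give $Q=I$. Here Brown and Hwang (1989) rule out an improvement at all levels, and the question is how large $T$ can be. If instead $S=0.1$, $\rho_1=0.17$ and the other coefficients vanish, then $q_2=\dots=q_p\approx0.711<q_*$. We shall see that every level can then be protected.

\subsection{A safe transfer strategy}

Let $\delta_1,\dots,\delta_K$ be convex rules. Fix a radius $R\ge p$ and constants $a,b,\bar\lambda$ as in Assumption \ref{a1} below. Put $\Lambda=\log(KR)$ and $\cI=\{i:q_i\le b\}$. For a Lipschitz map $g:\R^p\to\R^p$ and an index set $B$, write
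\[
L_B(g)=\sum_{i\in B}q_ig_i^2,\qquad \dv_Bg=\sum_{i\in B}q_i\partial_ig_i,\qquad \dv_Qg=\sum_{i=1}^pq_i\partial_ig_i .
\]
The algorithm uses a small constant $\varepsilon$, a large constant $C_0$, and the vector field $\zeta$ of Lemma \ref{field}. All three depend only on $(a,b,\bar\lambda)$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (safe transfer)
\smallskip\hrule\smallskip

\noindent\textbf{Step 1. Rescale the candidates.} Cut $[a,b]$ into $1+\lfloor1/\varepsilon\rfloor$ equal intervals, and split $\cI$ into blocks according to the interval containing $q_i$. Let $\cF$ list all maps $g(x)=\Gamma(x-\delta_j(x))$, where $\Gamma$ is diagonal, zero outside $\cI$, and constant on each block with a value in $\{0,1/p,\dots,1\}$.

\noindent\textbf{Step 2. Screen.} For $g\in\cF$ built from $\delta_j$, let $G_g$ be the set of $x$ at which $|(x-s_j)_\cI|\le2R$ and
\begin{equation}\label{gate}
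L_B(g)\le\dv_Bg\ \text{ for every block }B,\qquad \dv_Qg\ge\sigma:=C_0\Lambda .
\end{equation}

\noindent\textbf{Step 3. Select.} Among the $g$ with $X\in G_g$, let $\widehat g$ minimize $S(g)=L(g(X))-2\dv_Qg(X)$. If there is none, let $\widehat g=0$. Set $\delta^{\rm sel}=X-\widehat g(X)$.

\noindent\textbf{Step 4. Form two corrections.} Draw $g$ uniformly from $\cF$ and solve $u+\gamma g(u)=X$, where $\gamma=a^2/10$. Let $\delta^{\rm res}=u$ if $u\in G_g$, and $\delta^{\rm res}=X$ otherwise.

Let $\cJ\subset\cI$ consist of three indices whose $q_i$ have the smallest range. Draw $j$ uniformly from $\{1,\dots,K\}$. Obtain $\delta^{\rm bg}$ from $X$ by subtracting $p^{-1}\zeta((X-s_j)_\cJ)$ from $X_\cJ$.

\noindent\textbf{Step 5. Output.} Let $\widehat\delta$ be $\delta^{\rm bg}$ with probability $1/p$, $\delta^{\rm res}$ with probability $\pi=1/(KR^7)$, and $\delta^{\rm sel}$ otherwise.
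\smallskip\hrule\medskip

The selected rule supplies the gain. The resolvent rule $\delta^{\rm res}$ restores the chance of an unusually small shortfall, which selection can remove. The background rule $\delta^{\rm bg}$ supplies a small margin that absorbs the remaining errors.

\section{Asymptotic properties}

\begin{assumption}\label{a1}
The constants $0<a\le b\le1$ and $\bar\lambda>0$ satisfy $\bar\lambda b<q_*$. Moreover $q_p\ge a$, and the number $k$ of eigenvalues $q_i>b$ is at most $p/2$.
\end{assumption}

The choice $b=1$, $k=0$ is always available, so no spectral gap is required. A smaller $b$ leaves the $k$ largest directions untouched and permits a larger $\bar\lambda$. Define the horizon
\[
T=\sum_{i\in\cI}\frac{q_i}{1-\bar\lambda q_i}\quad\text{if }\bar\lambda\le1,\qquad\qquad T=\infty\quad\text{if }\bar\lambda>1 .
\]

\begin{theorem}\label{t1}
Under Assumption \ref{a1} there are $C$ and $p_0$, depending only on $(a,b,\bar\lambda)$, such that the following hold for all $p\ge p_0$, all $R\ge p$, and all convex rules $\delta_1,\dots,\delta_K$ with any anchors.
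\begin{enumerate}
\item[(i)] The rule $\widehat\delta$ is safe up to $T$, with strict inequality at every $\theta$ and every finite $t\in(0,T]$.
\item[(ii)] For every $\theta$ and $r=1,2$, we have $\E_\theta L(\widehat\delta-\theta)^r<\E L(Z)^r$.
\item[(iii)] For every $\theta$ within distance $R$ of some anchor,
\[
\E_\theta\Big[L(\widehat\delta-\theta)-\min_{j:\,|\theta-s_j|\le R}L(\delta_j(X)-\theta)\Big]_+\le C\big(\sqrt{p\log(KR)}+k\big).
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) have no error term and place no restriction on the sources. The non-transfer shortfall is of order $p$, so the bound in (iii) is negligible when $k+\log(KR)=o(p)$. The minimum in (iii) is taken after seeing the realized losses. The comparison therefore covers every data-driven way of choosing among those candidates, including forward validation. The proof is in Appendices A--C.

The constant \eqref{const} arises as follows. A large shortfall is typically produced by noise whose variance is inflated from $1$ to $1+\kappa$. Under this inflation, moving $X$ by $-g(X)$ adds $\kappa|g|^2/2$ to the logarithm of the tail bound. By convexity, it also subtracts at least $\log(1+\kappa)\dv g$. An optimally scaled move has $|g|^2=\dv g$, and the two effects balance at $\kappa_*$. The next theorem shows that no rule can get around this balance.

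Say that a sequence of rules $\delta$ \emph{matches} a sequence $\delta_1$ if
\[
\sup_{|\theta|\le p}\big\{\E_\theta L(\delta-\theta)-\E_\theta L(\delta_1-\theta)\big\}\le o(p).
\]

\begin{theorem}\label{t2}
Fix $\lambda,f\in(0,1)$ and $b'$ with $\lambda b'>q_*$, and suppose that $q_{\lfloor fp\rfloor}\ge b'$. Let $\delta_1$ be the convex rule, anchored at $0$, that sets the first $\lfloor fp\rfloor$ coordinates of $X$ to zero. Put $v_i=(1-\lambda q_i)^{-1}$. There is $c>0$ such that, if $\delta$ matches $\delta_1$, then for all large $p$ some $\theta$ and some
\[
t\le\sum_iq_iv_i+\frac{fp}{(1-\lambda)^2}
\]
satisfy $\Prob_\theta\{L(\delta-\theta)>t\}\ge e^{cp}\,\Prob\{L(Z)>t\}$. At the same $\theta$ and $t$,
\[
\Prob_\theta\{L(\delta-\theta)>t\}\ge\exp\Big\{-\tfrac12\sum_i(v_i-1-\log v_i)-\frac{fp}{(1-\lambda)^2}\Big\}.
\]
\end{theorem}

The candidate in Theorem \ref{t2} simply copies a source in a fraction $f$ of the directions. Taking $f$ small makes the two theorems meet.

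\begin{corollary}\label{cor}
Suppose that $q_p\ge a>0$ and that the empirical distribution of the $q_i$ converges to a law $\nu$ with largest support point $b_0$. Consider convex families with $\log(KR)=o(p)$.
\begin{enumerate}
\item[(i)] If $b_0<q_*$, then for large $p$ every such family admits a rule that is safe at all levels and has regret $o(p)$ in the sense of Theorem \ref{t1}(iii).
\item[(ii)] If $b_0>q_*$, put
\[
T_*=\int\frac{q}{1-q_*q/b_0}\,\nu(dq).
\]
For every $c<T_*$ and large $p$, every such family admits a rule that is safe up to $cp$ and has regret $o(p)$. For every $c>T_*$, this fails for a family with one member.
\end{enumerate}
\end{corollary}

The last theorem shows that convexity cannot be relaxed.

\begin{theorem}\label{t3}
Let $Q=I$, $c>1$ and $\eta\in(0,1)$. There is a smooth $\psi:\R\to\R$ with $|\psi'-1|\le\eta$ such that every sequence of rules matching $(\psi(X_1),\dots,\psi(X_p))$ fails to be safe up to $cp$ for all large $p$.
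\end{theorem}

This rule has the form \eqref{prox} with $W_j=I$ and a separable penalty whose second derivative is $1/\psi'-1\ge-\eta$. Appendix D proves Theorems \ref{t2} and \ref{t3} and the corollary.

\section{Applications}

\subsection{The Sharpe ratio of the transferred portfolio}

\begin{assumption}\label{a2}
The dimension $d$ and the target law are fixed, $\Sigma$ is positive definite, $\phi_o$ has positive entries, and $SR(\phi_o)>0$. A $\sigma$-field $\mathcal G_N$ contains the source portfolios and consistent estimators of $V$ and $H$. Given $\mathcal G_N$, the law of $\sqrt N(\widehat\phi_0-\phi_o)$ converges in total variation, in probability, to $\mathrm N(0,V)$, with $V$ nondegenerate on the hyperplane.
\end{assumption}

The intended case has sources independent of the target, with $V$ and $H$ estimated from a vanishing fraction of the target sample. The source laws may vary arbitrarily with $N$. If only conditional weak convergence is available, one can add to $\sqrt N\widehat\phi_0$ independent Gaussian noise in the hyperplane whose variance tends to zero slowly enough. By Scheff\'e's lemma and a diagonal argument, this gives convergence in total variation to the same limit.

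\begin{proposition}\label{prop}
Let Assumption \ref{a2} hold, and compute $A$ and $Q$ from the estimators. Let $\delta_N$ be rules, chosen using $\mathcal G_N$, that are safe up to a fixed $T\le\infty$ and have $|\delta_N(x)-x|$ uniformly bounded. Let $\widehat\phi$ be the portfolio with coordinates $\delta_N(X)$ if it lies in $\Phi$, and $\widehat\phi_0$ otherwise. Then
\[
\liminf_{N\to\infty}\ \inf_{z\ge SR(\phi_o)-c_0T/N}\Big[\Prob\{SR(\widehat\phi)\ge z\}-\Prob\{SR(\widehat\phi_0)\ge z\}\Big]\ge0 .
\]
\end{proposition}

Algorithm 1 moves $X$ by at most $\sqrt{p/a}$ when $p$ is large, so the proposition applies to it. The proof is in Appendix E.

\subsection{Weighted averages and normal returns}

Every fixed-weight average of $X$ and the sources is a convex rule. Its penalty is quadratic, or the indicator of a point when $X$ has weight zero. Suppose that $M$ is fixed, and list all weight vectors on a grid of mesh about $R^{-3}$, each anchored at its normalized combination of sources. Theorem \ref{t1}(iii) then gives regret $O(\sqrt{pM\log R}+k)$ against the best weights in hindsight on the target and the sources within distance $R$ of $\theta$. Rounding to the grid costs $O(M/R)$. The other sources may be arbitrarily misleading.

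For independent normal returns, $Q=I$ and $T_*=1+\kappa_*=3.5128\ldots$. Safety up to $T$ implies that dominance can fail at higher levels by at most $\Prob(\chi^2_p>T)$. By \eqref{const},
\[
\tfrac12\{\kappa_*-\log(1+\kappa_*)\}=\kappa_*/4=0.6282\ldots.
\]
Hence, for every $\eta>0$, Chernoff's bound and a suitable $\bar\lambda$ give, for large $p$,
\[
\sup_{\theta,t}\Big[\Prob_\theta\{L(\widehat\delta-\theta)>t\}-\Prob\{L(Z)>t\}\Big]\le e^{-(\kappa_*/4-\eta)p}.
\]
By Theorem \ref{t2}, there is a convex candidate for which every matching rule has a violation of at least $e^{-(\kappa_*/4+\eta)p}$. This is the exact exponential size of the Brown--Hwang obstruction for the class of convex rules.

Model \eqref{model} with $Q=I$ is also exact, for every $N$ and with $p$ assets, for an unconstrained mean--variance investor facing independent normal returns with known $\Sigma$. There $X=\sqrt N\Sigma^{-1/2}\widehat\mu$, and $L$ is proportional to the loss of utility.

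\section{Conclusion}

In the Gaussian model with many assets, convex transfer methods can be protected against negative transfer far into the tail of the Sharpe ratio distribution, at no first-order cost. The range of this protection is determined by the spectrum of the loss matrix and the root of $\kappa=2\log(1+\kappa)$.

The results have limits. The Sharpe ratio statement takes $N\to\infty$ at a fixed large $d$, and it needs an interior optimum and asymptotically independent sources. The constants $C$ and $p_0$ are not evaluated, and the rule leaves its deterministic branch with probability up to $2/p$. We do not decide whether all levels can be protected in the boundary case $b_0=q_*$.

\appendix

\section*{Appendix}

In Appendices A--C, the positive constants $c$ and $C$ depend only on $(a,b,\bar\lambda)$, and $p$ is large. We write $\varphi$ for the standard normal density and $\br{x}=(1+|x|^2)^{1/2}$.

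\section{An exponential inequality for convex rules}

Let $\cA$ be the closure of the set of matrices $DAD^{-1}$ with $D$ positive diagonal and $A$ symmetric, $0\preceq A\preceq I$. Call $g:\R^p\to\R^p$ \emph{regular} if it has the following two properties. Its Jacobian $\nabla g$ lies in $\cA$ almost everywhere. There is a compact subset of $\cA$ that contains, for all $x$ and $x'$, a matrix $U$ with $g(x)-g(x')=U(x-x')$. A regular map is Lipschitz and has $0\le\partial_ig_i\le1$ almost everywhere.

\begin{lemma}\label{reg}
\begin{enumerate}
\item[(a)] If $U\in\cA$ and $\beta=\operatorname{diag}(\beta_i)$ with all $\beta_i>-1$, then $\det(I+\beta U)\ge\prod_i(1+\beta_i)^{U_{ii}}$.
\item[(b)] For a convex rule $\delta_j$ and a diagonal $\Gamma$ with entries in $[0,1]$, the map $\Gamma(x-\delta_j(x))$ is regular.
\item[(c)] If $g$ is regular and $\gamma>0$, then $u\mapsto x=u+\gamma g(u)$ is a bi-Lipschitz bijection. The map $\widetilde g(x)=x-u=\gamma g(u)$ is regular, and $\partial_i\widetilde g_i(x)\ge\gamma(1+\gamma)^{-1}\partial_ig_i(u)$ almost everywhere.
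\end{enumerate}
\end{lemma}

\begin{proof}
(a) By continuity and diagonal conjugation, we may take $U=A$ symmetric. Let $y$ run over an orthonormal eigenbasis of $A^{1/2}\beta A^{1/2}$. Since $|A^{1/2}y|\le1$, concavity of the logarithm gives
\[
\det(I+\beta A)=\prod_y\Big(1+\sum_i\beta_i(A^{1/2}y)_i^2\Big)\ge\prod_y\prod_i(1+\beta_i)^{(A^{1/2}y)_i^2}=\prod_i(1+\beta_i)^{A_{ii}}.
\]

(b) In the coordinates $W_j^{1/2}x$, the map $g=x-\delta_j$ is the gradient of a convex function and is firmly nonexpansive, that is, $|\Delta g|^2\le\Delta g^\top\Delta x$ for all increments (Moreau 1965). Its Jacobian is therefore almost everywhere symmetric with spectrum in $[0,1]$. For a nonzero increment $\Delta g$, use $A=\Delta g\Delta g^\top/(\Delta g^\top\Delta x)$. Returning to the original coordinates is a diagonal conjugation. Finally $\Gamma\cA\subset\cA$. Indeed, for positive $\Gamma$ the matrix $\Gamma A$ is diagonally conjugate to $\Gamma^{1/2}A\Gamma^{1/2}$, and the general case follows by continuity.

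(c) By (a), $I+\gamma U$ is invertible for all $U\in\cA$. Compactness makes the map bi-Lipschitz. Its image is closed, and open by invariance of domain, so it is onto. The increments and the Jacobian of $\widetilde g$ are given by $\gamma U(I+\gamma U)^{-1}$. The remaining claims follow by conjugation and continuity from
\[
\gamma(1+\gamma)^{-1}A\preceq\gamma A(I+\gamma A)^{-1}\preceq I.\qedhere
\]
\end{proof}

\begin{lemma}\label{master}
Let $g$ be regular, let $\beta_i>-1$, and let $Z_i\sim\mathrm N(0,v_i)$ be independent. With $g$ and its derivatives evaluated at $\theta+Z$,
\[
\E\exp\sum_i\Big\{\log(1+\beta_i)\,\partial_ig_i-\frac{\beta_iZ_ig_i}{v_i}-\frac{\beta_i^2g_i^2}{2v_i}\Big\}\le1 .
\]
The same holds almost surely conditionally on the coordinates with $\beta_i=0$.
\end{lemma}

\begin{proof}
By Lemma \ref{reg}(a), the Lipschitz map $z\mapsto z+\beta g(\theta+z)$ is injective, and its Jacobian determinant is at least $\prod_i(1+\beta_i)^{\partial_ig_i}$. After this change of variables, the expectation is at most the Gaussian measure of the image. The map fixes the coordinates with $\beta_i=0$, so the argument also applies on almost every slice.
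\end{proof}

\section{The background rule}

Put $\ell(z)=\sum_{i\in\cI}q_iz_i^2$, $F(t)=\Prob\{\ell(Z)\le t\}$ and $h(t)=F(t)-F(t-1)$. For $\lambda\le\bar\lambda$ define
\[
v_i=\frac1{1-\lambda q_i},\qquad \cM(\lambda)=\prod_{i\in\cI}v_i^{1/2},\qquad t(\lambda)=\sum_{i\in\cI}q_iv_i .
\]
Let $\Prob_\lambda$ have density $e^{\lambda\ell(Z)/2}/\cM(\lambda)$ with respect to $\Prob$. Under it, $Z_i\sim\mathrm N(0,v_i)$ for $i\in\cI$. Set
\[
T_0=t(\bar\lambda)\le Cp,\qquad \Psi(t)=\min_{\lambda\le\bar\lambda}\cM(\lambda)e^{-\lambda t/2}\quad(t>0).
\]
The minimizer solves $t(\lambda)=t$ when $t\le T_0$, and equals $\bar\lambda$ otherwise. Direct calculation gives $\Psi(T_0)\le e^{-cp}$. We also have
\begin{equation}\label{llt}
h(t)\ge cp^{-1/2}\Psi(t),\qquad 0<t\le T_0 .
\end{equation}
To see this, take $\lambda$ with $t(\lambda)=t$. Under $\Prob_\lambda$, the variable $(1+|\lambda|)\ell(Z)$ is a sum of at least $p/2$ independent $\chi^2_1$ variables with weights in $[c,C]$. After standardization, its characteristic function is bounded in modulus by $(1+c\xi^2/p)^{-p/8}$. By Fourier inversion and dominated convergence, its density converges to $\varphi$, uniformly in the argument and the weights. So the event $t-(1+|\lambda|)^{-1}<\ell(Z)\le t$ has $\Prob_\lambda$-probability at least $cp^{-1/2}$. On this event $d\Prob/d\Prob_\lambda\ge e^{-1/2}\Psi(t)$, which proves \eqref{llt}.

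\begin{lemma}\label{field}
For every $\rho\ge1$ there is a smooth $\zeta:\R^3\to\R^3$ such that $|\nabla^j\zeta(y)|\le C_\rho\br{y}^{-1-j}$ for $j=0,1,2$, and
\[
\sum_{i=1}^3\omega_i\partial_i\zeta_i(y)\ge c_\rho\br{y}^{-2}\qquad\text{for all }\omega\in[1,\rho]^3 .
\]
\end{lemma}

\begin{proof}
Let $\alpha=2\rho^3$. Let $P_j$ be the centered product Gaussian density with standard deviation $\alpha$ in the first $j$ coordinates and $1$ in the others. The functions
\[
u_i(y)=\rho^{i-1}\int_{-\infty}^{y_i}(P_{i-1}-P_i)\,dy_i
\]
are Schwartz functions, and
\[
\sum_i\omega_i\partial_iu_i=\omega_1P_0+(\rho\omega_2-\omega_1)P_1+\rho(\rho\omega_3-\omega_2)P_2-\rho^2\omega_3P_3\ge P_0-\rho^3P_3 .
\]
Set $\zeta(y)=\sum_{n\ge0}\alpha^{-n}u(y/\alpha^n)$. Splitting the sum at $\alpha^n\approx\br{y}$ gives the derivative bounds. Since $P_3(y)=\alpha^{-3}P_0(y/\alpha)$, the negative term at scale $n$ is half the positive term at scale $n+1$. Therefore
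\[
\sum_i\omega_i\partial_i\zeta_i\ge\tfrac12\sum_{n\ge0}\alpha^{-2n}P_0(y/\alpha^n)\ge c_\rho\br{y}^{-2}.\qedhere
\]
\end{proof}

Let $F^{\rm bg}$ be the distribution function of $\ell(\delta^{\rm bg}-\theta)$, let $f_\chi$ be the $\chi_1^2$ density, and put
\[
\varpi=\frac1K\sum_{j=1}^K\br{(\theta-s_j)_\cJ}^{-2}.
\]

\begin{lemma}\label{bg}
If $\rho=\rho(a,b,\bar\lambda)$ is large enough, then for all $\theta$:
\begin{enumerate}
\item[(a)] $F^{\rm bg}(t)-F(t)\ge cp^{-2}\varpi\,h(t)$ for $t\le T_0$;
\item[(b)] $F^{\rm bg}(t)-F(t)\ge-C\varpi\,\Psi(t)$ for $t>T_0$;
\item[(c)] if $b<1$, then $(F^{\rm bg}-F)*f_\chi\ge cp^{-1}\varpi\,(h*f_\chi)$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an anchor and put $\vartheta=(\theta-s_j)_\cJ$. We work in the three coordinates $\cJ$, with $r(e)=\sum_{i\in\cJ}q_ie_i^2$. Each claim will follow by integrating over $s\in[0,1/p]$, convolving with the loss in $\cI\setminus\cJ$, and averaging over the anchors.

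Let $x=\vartheta+z$ and $e=z-s\zeta(x)$. The map $z\mapsto e$ is a diffeomorphism. If $z$ is standard normal, then $e$ has density $\varphi\,\Xi_s$, where
\[
\log\Xi_s=-s\,e^\top\zeta(x)-\tfrac12s^2|\zeta(x)|^2-\log\det(I-s\nabla\zeta(x)).
\]
Regard $Y=\Xi_s\,\zeta(x)$ as a function of $e$. The continuity equation is $\partial_s(\varphi\,\Xi_s)=\sum_i\partial_i(\varphi Y_i)$.

Consider the chord of the ellipsoid $\{r\le\tau\}$ through $e$ parallel to axis $i$. At both of its ends, $\varphi$ equals $\varphi(e)\exp\{-(\tau-r(e))/(2q_i)\}$. Integrating along such chords gives
\begin{equation}\label{flux}
\frac{d}{ds}\Prob\{r(e)\le\tau\}=\int\varphi(e)\sum_{i\in\cJ}\omega_i(\tau-r(e))\,\partial_iY_i(e)\,de,\qquad \omega_i(u)=1_{\{u\ge0\}}e^{-u/(2q_i)}.
\end{equation}
The derivative bounds in Lemma \ref{field} imply
\begin{equation}\label{err}
\partial_iY_i=\Xi_s\big\{\partial_i\zeta_i(x)+O\big(s\br{e}\br{x}^{-2}\big)\big\},\qquad |\log\Xi_s|\le Cs\br{e}.
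\end{equation}
Also, $\br{x}$ and $\br{\vartheta}$ differ by a factor of at most $C\br{e}$. In particular, $|\partial_iY_i|\le C\br{\vartheta}^{-2}\exp(C|e|)$.

(a) Since $|\cI|\ge p/2$, the three eigenvalues in $\cJ$ differ by at most $7/p$. For $\tau\le T_0\le Cp$, the weights in \eqref{flux} thus have ratios bounded by a constant. Take $\rho$ at least this large. On the ellipsoid, $|e|\le C\sqrt p$ and $s\br{e}\le Cp^{-1/2}$. By Lemma \ref{field} and \eqref{err}, the sum in \eqref{flux} is at least $cp^{-1}\br{\vartheta}^{-2}\min_i\omega_i$. The derivative is therefore at least $cp^{-1}\br{\vartheta}^{-2}\Prob\{\tau-1<r(Z_\cJ)\le\tau\}$.

(b) We have $\omega_i(u)\le e^{-\bar\lambda u/2}$ for all real $u$, and $\bar\lambda r(e)\le q_*|e|^2$. Hence \eqref{flux} is at most $C\br{\vartheta}^{-2}e^{-\bar\lambda\tau/2}$ in absolute value.

(c) Convolution in $\tau$ replaces $\omega_i$ by
\[
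(\omega_i*f_\chi)(u)=e^{-u/2}\int_0^u\frac{e^{-w(1/q_i-1)/2}}{\sqrt{2\pi(u-w)}}\,dw .
\]
Because $a\le q_i\le b<1$, this lies between constant multiples of $\bar\omega(u)=1_{\{u>0\}}\sqrt u\,(1+u)^{-1}e^{-u/2}$. Take $\rho$ large enough for these weights too. The sum in the convolved integrand is then at least $c\,\bar\omega(\tau-r(e))\br{\vartheta}^{-2}\br{e}^{-2}$ on $|e|\le cp$.

If $\tau\le4$, only bounded $e$ contribute, so the derivative is at least $c\br{\vartheta}^{-2}\E\,\bar\omega(\tau-r(Z_\cJ))$. If $\tau>4$, use
\[
\bar\omega(\tau-r)\le C\bar\omega(\tau)(1+r)^{1/2}e^{r/2},\qquad r(e)\le b|e|^2 .
\]
The region $|e|>cp$ contributes $o(1)\bar\omega(\tau)\br{\vartheta}^{-2}$, uniformly in $\tau$ and $\vartheta$. The region $|e|\le1$ contributes at least $c\,\bar\omega(\tau)\br{\vartheta}^{-2}$. The same display gives $\E\,\bar\omega(\tau-r(Z_\cJ))\le C\bar\omega(\tau)$, so the lower bound found for $\tau\le4$ holds for all $\tau$. Finally, $\omega_i\ge c\,1_{[0,1]}$ gives
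\[
\E\,\bar\omega(\tau-r(Z_\cJ))\ge c\,\Prob\{\tau-1<\chi_1^2+r(Z_\cJ)\le\tau\}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{t1}}

The rule does not change the coordinates outside $\cI$. In Steps 1--3 we condition on them, and all bounds are uniform in their values. Maps $g$ are evaluated at $X=\theta+Z$.

\medskip\noindent\emph{Step 1. Moderate and large shortfalls.} Let $g$ be regular and zero outside $\cI$, and let $G$ be the event \eqref{gate}. We show that
\begin{equation}\label{upper}
\Prob\{G,\ \ell(Z)\le t<\ell(Z-g)\}\le e^{-c\sigma}\Psi(t),\qquad t\ge t(-1/2).
\end{equation}
Let $\lambda\in[-1/2,\bar\lambda]$ attain $\Psi(t)$. Put $\lambda'=\max(\lambda,1/20)$ and $\beta_i=\lambda'q_iv_i$ for $i\in\cI$. On the event in \eqref{upper},
\[
\lambda'\{\ell(Z-g)-t\}+(\lambda'-\lambda)\{t-\ell(Z)\}\ge0 .
\]
Its probability is thus at most
\[
\Psi(t)\,\E_\lambda\Big[\exp\Big\{\lambda'\sum_iq_i\big(\tfrac12g_i^2-Z_ig_i\big)\Big\};\,G\Big].
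\]
This exponent equals the exponent in Lemma \ref{master} plus
\begin{equation}\label{excess}
\lambda'\sum_{i\in\cI}q_i\big(\alpha_ig_i^2-\alpha_i'\,\partial_ig_i\big),\qquad \alpha_i=\frac{1+\beta_i}2,\quad \alpha_i'=\frac{v_i\log(1+\beta_i)}{\beta_i}.
\end{equation}
If $\lambda\ge1/20$, then $v_i=1+\beta_i$ and $\beta_i\le\bar\lambda b/(1-\bar\lambda b)<\kappa_*$. By \eqref{const}, $\alpha_i'-\alpha_i\ge c$. If $\lambda<1/20$, then $v_i\ge2/3$ and $\beta_i\le1/19$, so $\alpha_i'-\alpha_i\ge1/10$.

Both coefficients are uniformly continuous in $(\lambda,q_i)$. We can therefore fix $\varepsilon$ so that $\min_B\alpha_i'-\max_B\alpha_i\ge c$ in every block. On $G$, the quantity \eqref{excess} is then at most $-c\dv_Qg\le-c\sigma$. Lemma \ref{master} proves \eqref{upper}.

For $g\in\cF$, let $F^{\rm res}_g$ be the distribution function of $\ell(\delta^{\rm res}-\theta)$ when $g$ is drawn. Suppose that $u\in G_g$. By Lemma \ref{reg}(c) and $\gamma(1+\gamma)\le1$, the map $\widetilde g$ satisfies \eqref{gate} at $X$ with $\gamma\sigma/2$ in place of $\sigma$. So \eqref{upper} gives, with a smaller $c$,
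\begin{equation}\label{upperres}
F(t)-F_g^{\rm res}(t)\le e^{-c\sigma}\Psi(t),\qquad t\ge t(-1/2).
\end{equation}

\medskip\noindent\emph{Step 2. Small shortfalls.} We show that, for $g\in\cF$,
\begin{equation}\label{lower}
\Prob\{X\in G_g,\ \ell(Z)\le t\}\le e^{-c\sigma}\{F_g^{\rm res}(t)+\Psi(t)\},\qquad 0<t<t(-1/2).
\end{equation}
Call the event on the left $\mathcal E$. The substitution $x=u+\gamma g(u)$ and Lemma \ref{reg}(a) give
\[
F_g^{\rm res}(t)\ge\E[\Xi;\mathcal E],\qquad \log\Xi=\log(1+\gamma)\sum_i\partial_ig_i-\gamma Z^\top g-\tfrac12\gamma^2|g|^2 .
\]
Let $\lambda<-1/2$ attain $\Psi(t)$. Then $v_i\le1-a/3$ on $\cI$. Take $\beta_i=-\gamma v_i$ in Lemma \ref{master}. The quantity $-\log\Xi$ equals the exponent there plus
\[
\sum_{i\in\cI}\Big\{\tfrac12\gamma^2(1+v_i)g_i^2-\log\big[(1+\gamma)(1-\gamma v_i)\big]\partial_ig_i\Big\}.
\]
On $G_g$ we have $|g|^2\le a^{-1}\dv_Qg$ and $\sum_i\partial_ig_i\ge\dv_Qg$. Since $\gamma=a^2/10$, the last display is at most
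\[
\big\{\gamma^2/a-\log(1+\gamma a/3-\gamma^2)\big\}\dv_Qg\le-\gamma a\sigma/10=:-2c\sigma .
\]
On $\mathcal E$ we have $e^{\lambda(\ell(Z)-t)/2}\ge1$, so $\E[\Xi^{-1};\mathcal E]\le e^{-2c\sigma}\Psi(t)$. Integrating the inequality $1\le e^{-c\sigma}\Xi+e^{c\sigma}\Xi^{-1}$ over $\mathcal E$ proves \eqref{lower}.

\medskip\noindent\emph{Step 3. The total harm.} The number of blocks is bounded, so $\log|\cF|\le C\Lambda$. Fix $C_0$ so that $|\cF|e^{-c\sigma}\le\pi$, with the constants $c$ of \eqref{upper}, \eqref{upperres} and \eqref{lower}. Let $\widehat F$ and $F^{\rm sel}$ be the distribution functions of $\ell(\widehat\delta-\theta)$ and $\ell(\delta^{\rm sel}-\theta)$. Let $\bar F^{\rm res}$ be the average of the $F_g^{\rm res}$. Then
\[
\widehat F-F=p^{-1}(F^{\rm bg}-F)-\mathcal H,\qquad \mathcal H=\pi(F-\bar F^{\rm res})+(1-p^{-1}-\pi)(F-F^{\rm sel}).
\]
We claim that $\mathcal H\le2\pi\Psi$. For $t\ge t(-1/2)$, this follows from \eqref{upperres} and a union bound in \eqref{upper}. For smaller $t$, summing \eqref{lower} gives $F-F^{\rm sel}\le\pi(\bar F^{\rm res}+\Psi)$. The terms in $\bar F^{\rm res}$ cancel, and $F\le\Psi$ by Chernoff's bound.

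Both $\delta^{\rm sel}$ and $\delta^{\rm res}$ equal $X$ unless $|(X-s_j)_\cI|\le3R$ for some $j$. Thus $\mathcal H(t)\le0$ unless $|(\theta-s_j)_\cI|\le3R+\sqrt{t/a}$ for some $j$. In that case $\varpi\ge c/\{K(R^2+t)\}$. Consequently, for all $\theta$ and $t>0$,
\begin{equation}\label{harm}
\mathcal H(t)\le CR^{-5}\varpi\,\Psi_1(t),\qquad \Psi_1(t)=\{1+(t-T_0)_+\}\Psi(t).
\end{equation}
We set $\Psi_1(t)=0$ for $t\le0$.

\medskip\noindent\emph{Step 4. Parts (i) and (ii).} Combine Lemma \ref{bg}(a), \eqref{llt}, \eqref{harm} and $R\ge p$ to get
\begin{equation}\label{margin}
\widehat F(t)-F(t)\ge cp^{-3}\varpi\,h(t)>0,\qquad 0<t\le T_0 .
\end{equation}
The loss outside $\cI$ is nonnegative and the same for $\widehat\delta$ and $X$. Averaging over those coordinates proves (i) when $\bar\lambda\le1$.

Now let $\bar\lambda>1$. Then $b<1=q_1$, so the loss outside $\cI$ contains the term $Z_1^2$. We claim that
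\begin{equation}\label{conv}
\Psi_1*f_\chi\le C\sqrt p\,(h*f_\chi).
\end{equation}
The part of the convolution coming from $t\le T_0$ is covered by \eqref{llt}. At the argument $T_0+y$ with $y>0$, the remaining part is
\[
\Psi(T_0)\int_0^y(1+u)e^{-\bar\lambda u/2}f_\chi(y-u)\,du\le C\Psi(T_0)f_\chi(y+1),
\]
because $\bar\lambda>1$. By \eqref{llt}, the interval $[T_0-1,T_0]$ contributes at least $cp^{-1/2}\Psi(T_0)f_\chi(y+1)$ to $(h*f_\chi)(T_0+y)$. This proves \eqref{conv}.

Average over $Z_1$. By Lemma \ref{bg}(c), \eqref{harm} and \eqref{conv}, the difference of the distribution functions is at least
\[
(cp^{-2}-CR^{-5}\sqrt p)\,\varpi\,(h*f_\chi),
\]
which is positive at every positive argument. Averaging over the other coordinates outside $\cI$ completes the proof of (i).

For (ii), the conditional $r$th moment of $\ell$ falls by $\int_0^\infty rt^{r-1}(\widehat F-F)\,dt$. By \eqref{margin} and $\int_1^{T_0}h\to1$, the range $t\le T_0$ contributes at least $cp^{-3}\varpi$. By Lemma \ref{bg}(b), \eqref{harm} and $\Psi(T_0)\le e^{-cp}$, the rest contributes at least $-Ce^{-cp}\varpi$. Both conditional moments therefore fall. Adding the common nonnegative loss outside $\cI$ preserves this.

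\medskip\noindent\emph{Step 5. Part (iii).} By (ii), we may assume $\Lambda\le p$. Put $\eta=\frac12\sqrt{\Lambda/p}$ and $g^j=x-\delta_j$. Apply Lemma \ref{master} with $v_i=1$ and $\beta_i=\pm\eta q_i$ to all members of $\cF$ and all $g^j$. Let $\xi$ be the positive part of the largest exponent that occurs. Then $\E e^\xi\le1+2(|\cF|+K)$, so $\E\xi\le C\Lambda$.

Write $\Delta(g)=L(Z-g)-L(Z)$. Then $\Delta(g)-S(g)=2\sum_iq_i(\partial_ig_i-Z_ig_i)$. Since $\log(1+\beta)\ge\beta-\beta^2$ for $|\beta|\le1/2$, each of these maps satisfies
\begin{equation}\label{sure}
|\Delta(g)-S(g)|\le2\xi/\eta+2\eta p+\eta L(g).
\end{equation}

Suppose that $|Z|\le R$ and $|\theta-s_j|\le R$. In each block put $l_B=L_B(g^j)$ and $d_B=\dv_Bg^j$. Let $\gamma_B=\min(1,d_B/l_B)$, with $\gamma_B=1$ if $l_B=0$. Then
\[
\gamma_B^2l_B-2\gamma_Bd_B\le(1-\eta)l_B-2d_B+2\eta d_B .
\]
This is clear if $l_B\le d_B$. Otherwise it follows from $(1-\eta)l_B-2d_B\ge-d_B^2/\{(1-\eta)l_B\}$.

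Round each $\gamma_B$ down to a multiple of $1/p$ to obtain $g^\circ\in\cF$. This map satisfies the block conditions in \eqref{gate}. Rounding raises $S$ by at most $2$, and the coordinates outside $\cI$ account for at most $2k$. Hence
\[
S(g^\circ)\le S(g^j)-\eta L(g^j)+2\eta p+2k+2 .
\]
If $\dv_Qg^\circ\ge\sigma$, then $X\in G_{g^\circ}$ and $S(\widehat g)\le S(g^\circ)$. Otherwise $S(\widehat g)\le0\le S(g^\circ)+2\sigma$. Use $L(\widehat g)\le p$ and apply \eqref{sure} twice:
\[
\Delta(\widehat g)-\Delta(g^j)\le4\xi/\eta+7\eta p+2k+2+2\sigma .
\]
The right side does not depend on $j$, and its mean is at most $C(\sqrt{p\Lambda}+k)$.

In all branches, $L(\widehat\delta-\theta)\le2|Z|^2+Cp$. The event $|Z|>R$ and the two correction branches therefore contribute $O(1)$ to the expectation. \qed

\section{Proofs of Theorems \ref{t2} and \ref{t3} and Corollary \ref{cor}}

Both theorems use the same two observations.

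\medskip\noindent\emph{Matching forces agreement.} Take a prior with independent centered sub-Gaussian coordinates of variance proxy $O(\sqrt p)$. Suppose that the Bayes risk of $\delta_1$ is within $o(p)$ of the minimum. Let $Y$ have the marginal law of $X$. If $\delta$ matches $\delta_1$, then
\begin{equation}\label{agree}
L(\delta(Y)-\delta_1(Y))=o_P(p).
\end{equation}
Indeed, let $\delta^\circ$ be the projection of $\delta$, in the norm $\sqrt L$, onto $\{L\le p^2\}$. Projection does not increase the loss when $|\theta|\le p$. The event $|\theta|>p$ contributes $o(1)$ to the Bayes risk of $\delta^\circ$. So both $\delta^\circ$ and $\delta_1$ are within $o(p)$ of the posterior mean in expected loss, and $\E L(\delta^\circ-\delta_1)=o(p)$. Since $L(\delta_1(Y))=O_P(p^{3/2})$, the projection is inactive with probability tending to one.

\medskip\noindent\emph{Change of measure.} Couple the same $Y$ with another parameter $\Theta$, independently of the rule's randomization. Suppose that, for some $t^\circ=O(p)$ and $I^\circ$,
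\[
L(\delta_1(Y)-\Theta)=t^\circ+o_P(p),\qquad \log\frac{\mathsf q(Y\mid\Theta)}{\varphi(Y-\Theta)}=I^\circ+o_P(p),
\]
where $\mathsf q$ is the conditional density under the coupling. By \eqref{agree}, there is $t=t^\circ-o(p)\le t^\circ$ such that, with probability tending to one, $L(\delta(Y)-\Theta)>t$ and the log ratio is at most $I^\circ+o(p)$. Change the conditional law of $Y$ to $\mathrm N(\Theta,I)$ on this event and average over $\Theta$. It follows that some $\theta$ satisfies
\begin{equation}\label{com}
\Prob_\theta\{L(\delta-\theta)>t\}\ge e^{-I^\circ-o(p)}.
\end{equation}
On the other hand, for $\lambda\in(0,1)$ and $v_i=(1-\lambda q_i)^{-1}$, Chernoff's bound gives
\begin{equation}\label{cher}
\Prob\{L(Z)>t\}\le\exp\Big\{\tfrac12\sum_i\log v_i-\tfrac12\lambda t^\circ+o(p)\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $B=\{1,\dots,\lfloor fp\rfloor\}$ and $\kappa_i=v_i-1=\lambda q_iv_i$. Use the prior with $\theta_i=0$ on $B$ and $\theta_i\sim\mathrm N(0,\sqrt p)$ elsewhere. The Bayes risk of $\delta_1$ exceeds the minimum by at most $\sqrt p$.

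For the coupling, take $\xi_i\sim\mathrm N(0,v_i)$ and $\Theta_i$, all independent, with
\begin{align*}
\Theta_i&\sim\mathrm N(0,\kappa_iv_i), & Y_i&=(\Theta_i+\xi_i)/v_i &&(i\in B),\\
\Theta_i&\sim\mathrm N(0,1+\sqrt p-v_i), & Y_i&=\Theta_i+\xi_i &&(i\notin B).
\end{align*}
Then $Y$ has the required marginal law. The loss and the log ratio are sums of independent terms with bounded variances. Their means are
\begin{align*}
t^\circ&=\sum_{i\notin B}q_iv_i+\sum_{i\in B}q_i\kappa_iv_i,\\
I^\circ&=\tfrac12\sum_{i\notin B}(\kappa_i-\log v_i)+\tfrac12\sum_{i\in B}(\kappa_i^2-\kappa_i+\log v_i).
\end{align*}
The logarithm of the ratio of the bounds \eqref{com} and \eqref{cher} is
\[
\tfrac12\sum_{i\in B}\{\kappa_i-2\log(1+\kappa_i)\}-o(p).
\]
This is at least $cp$, because $\kappa_i\ge\lambda b'/(1-\lambda b')>\kappa_*$ on $B$. The other two claims follow because $q_i\kappa_iv_i$ and $\kappa_i^2-\kappa_i+\log v_i$ are both at most $(1-\lambda)^{-2}$.
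\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (i), apply Theorem \ref{t1} with $b\in(b_0,q_*)$ and $\bar\lambda\in(1,q_*/b)$. For the first claim of (ii), use $b=\min(1,b_0+\eta)$ and $\bar\lambda=(q_*-\eta)/b$ with $\eta$ small. In both cases $k=o(p)$.

For the second claim of (ii), apply Theorem \ref{t2} with $\lambda<1$ slightly above $q_*/b_0$, with $b'\in(q_*/\lambda,b_0)$, and with $f$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Choose $\lambda\in(0,1)$ with $v=(1-\lambda)^{-1}<c$. Let $\varphi_\tau$ denote the $\mathrm N(0,\tau)$ density. Give the $\theta_i$ independent densities proportional to $\varphi_\tau(\theta)(1+\cos\omega\theta)$. The density of $\theta_i$ plus independent $\mathrm N(0,s)$ noise is
\[
m_s(y)\ \propto\ \varphi_{\tau+s}(y)\big\{1+e^{-\omega^2rs/2}\cos(\omega ry)\big\},\qquad r=\frac{\tau}{\tau+s}.
\]
Let $\psi(y)=y+(\log m_1)'(y)$. This is the posterior mean, so \eqref{agree} applies to the coordinatewise rule.

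Let $J_s=\int(m_s')^2/m_s$. As $\tau\to\infty$, averaging over the period shows that, boundedly on $s\in[1,1+v]$,
\[
J_s\to\omega^2\Big(1-\sqrt{1-e^{-\omega^2s}}\Big)\in\big[\tfrac12\omega^2e^{-\omega^2s},\ \omega^2e^{-\omega^2s}\big].
\]
In this limit $\int_1^{1+v}J_s\,ds\le e^{-\omega^2}$, while $\lambda J_1\ge\frac12\lambda\omega^2e^{-\omega^2}$. Also $\sup|\psi'-1|=O(\omega^2e^{-\omega^2/2})$ in the limit. Fix $\omega$ large and then $\tau$ large, so that
\[
|\psi'-1|\le\eta,\qquad v+J_1<c,\qquad \lambda J_1>\int_1^{1+v}J_s\,ds .
\]

Couple by $\Theta=Y-\xi$, with $\xi\sim\mathrm N(0,vI)$ independent of $Y$. In each coordinate, the conditional density of $Y$ is $m_1(y)\varphi_v(y-\theta)/m_{1+v}(\theta)$. De Bruijn's identity (Stam 1959) says that the differential entropy of $m_s$ has derivative $J_s/2$. By the law of large numbers we may therefore take
\[
t^\circ=p(v+J_1),\qquad I^\circ=\frac p2\Big(v-1-\log v+\int_1^{1+v}J_s\,ds\Big).
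\]
Since $\lambda v=v-1$, the logarithm of the ratio of the bounds \eqref{com} and \eqref{cher} is
\[
\frac p2\Big(\lambda J_1-\int_1^{1+v}J_s\,ds\Big)-o(p)>0 .
\]
So safety fails at a level below $cp$.
\end{proof}

\section{Proof of Proposition \ref{prop}}

Given $\mathcal G_N$, the law of $X-\theta$ converges in total variation to $\mathrm N(0,I_p)$, in probability. Since $|\delta_N(X)-X|$ is bounded, the proposed portfolio is within $O_P(N^{-1/2})$ of $\phi_o$. It therefore lies in $\Phi$ with probability tending to one. Taylor expansion and consistency of the estimators give
\[
\frac N{c_0}\{SR(\phi_o)-SR(\widehat\phi)\}=L(\delta_N(X)-\theta)+o_P(1),
\]
and likewise for $\widehat\phi_0$ with $X$ in place of $\delta_N(X)$.

Let $F_\infty$ be the distribution function of $L(Z)$ for the limiting $Q$. For each $\eta>0$, safety and convergence in total variation give, uniformly in $t\le T$,
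\[
\Prob\{SR(\widehat\phi)\ge SR(\phi_o)-c_0t/N\}\ge F_\infty(t-\eta)-o(1).
\]
The corresponding probability for $\widehat\phi_0$ is $F_\infty(t)+o(1)$, uniformly in $t$. Since $F_\infty$ is uniformly continuous, letting $\eta\to0$ proves the claim. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bellec, P. C., and C.-H. Zhang. 2021. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics} 49:1864--1903.

Brown, L. D. 1975. Estimation with incompletely specified loss functions (the case of several location parameters). \emph{Journal of the American Statistical Association} 70:417--427.

Brown, L. D., and J. T. Hwang. 1989. Universal domination and stochastic domination: U-admissibility and U-inadmissibility of the least squares estimator. \emph{Annals of Statistics} 17:252--267.

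Cao, H., H. Gu, X. Guo, and M. Rosenbaum. 2023. Risk of transfer learning and its applications in finance. arXiv:2311.03283.

George, E. I. 1986. Minimax multiple shrinkage estimation. \emph{Annals of Statistics} 14:188--205.

Hwang, J. T. 1985. Universal domination and stochastic domination: Estimation simultaneously under a broad class of loss functions. \emph{Annals of Statistics} 13:295--314.

Hwang, J. T., and G. Casella. 1982. Minimax confidence sets for the mean of a multivariate normal distribution. \emph{Annals of Statistics} 10:868--881.

James, W., and C. Stein. 1961. Estimation with quadratic loss. \emph{Proceedings of the Fourth Berkeley Symposium} 1:361--379.

Jing, W., X. Chen, Y. Duan, K. Wang, and Y. Zhang. 2026. Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.

Li, S., T. T. Cai, and H. Li. 2022. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. \emph{Journal of the Royal Statistical Society, Series B} 84:149--173.

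Manski, C. F., and A. Tetenov. 2023. Statistical decision theory respecting stochastic dominance. arXiv:2308.05171.

Moreau, J.-J. 1965. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France} 93:273--299.

Pomatto, L., P. Strack, and O. Tamuz. 2020. Stochastic dominance under independent noise. \emph{Journal of Political Economy} 128:1877--1900.

Ramer, R. 1974. On nonlinear transformations of Gaussian measures. \emph{Journal of Functional Analysis} 15:166--187.

Stam, A. J. 1959. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control} 2:101--112.

Stein, C. 1981. Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9:1135--1151.

Wang, K., X. Zhang, and X. Zhang. 2025. Portfolio optimization via transfer learning. arXiv:2511.21221.

Wang, R., and X. Lin. 2026. Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

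\endgroup
\end{document}
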